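\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\bd}{\mathbf d}\newcommand{\be}{\mathbf e}\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bLambda}{\boldsymbol\Lambda}\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\bOmega}{\boldsymbol\Omega}
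\newcommand{\wh}{\widehat}\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Sparse Asymptotic PCA by Second Moments:\\ A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{gao}, which bounds the error of the $\ell_0$-constrained estimator of a time-sparse factor in a panel of $N$ series observed at $T$ dates. The proof consists of a variance calculation and the Cauchy--Schwarz inequality. It uses no covering argument, concentration inequality or perturbation theorem. It needs only four moments of the noise and gives the rate $N^{-1/2}$, where the original rate is $\sqrt{\log T/N}+\log T/N+1/T$. One more comparison gives the same rate for the factor space estimated by sequential deflation. The original theorem takes the sparsity $s$ proportional to $T$; for arbitrary $s$ and sub-Gaussian noise, a short addition gives $\sqrt{s\log(2T/s)/(NT)}$. An example shows that the multi-factor theorem must be read as a statement about the span of the estimated vectors, because the vectors themselves can be inconsistent.
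\end{abstract}

\section{Introduction}

Large panels of economic and financial series are commonly described by a few latent factors. The approximate factor model is due to \citet{cr}, and its estimation by asymptotic principal component analysis (APCA) was developed by \citet{ck}, \citet{bn02} and \citet{bai03}, among others. Sparsity is often imposed to make the components easier to interpret, usually on the cross-sectional weights; see, for example, \citet{zht} and \citet{jl}. \citet{gao} instead lets the $j$-th factor be nonzero on at most $s_j$ of the $T$ dates. Theorem~1 of that paper states that the sine of the angle between the leading factor and its $\ell_0$-constrained estimator is
\begin{equation}\label{old}
O_p\left(\sqrt{\frac{s_1\log T}{NT}}+\frac{s_1\log T}{NT}+\frac1T\right).
\end{equation}
Theorem~2 there states the same rate, with $\max_j s_j$ in place of $s_1$, for several factors estimated by the deflation method of \citet{mackey}.

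The standard route to such bounds is that of \citet{vl12,vl13}. A curvature inequality reduces the problem to the supremum of a random quadratic form over sparse unit vectors, a quantity that also governs the analysis of \citet{yz}. Most of the work lies in bounding this supremum. \citet{gao} proves \eqref{old} with six lemmas and a net of the sparse sphere, using nuclear-norm duality, Bernstein's inequality and the inequality of \citet{mpr}. Alternatively, one can quote an operator-norm concentration theorem and take a union bound over supports, as in Corollary~1 of \citet{kstz}. One can also pass to the largest entry of the error matrix, as \citet{vl12} do for $\ell_q$ balls with $0<q<1$. This avoids nets, but it still needs an exponential inequality and a union bound.

Without a sparsity constraint, more elementary arguments are known. The closest to ours is that of \citet{bn20}, who bound the noise in the Frobenius norm by second moments. Their proof does not give \eqref{old}, for two reasons. It starts from the eigenvector equation, which a constrained maximizer need not satisfy. It also yields the rate $N^{-1/2}+T^{-1/2}$, whose second term is too large when $N$ is much larger than $T$.

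We combine the curvature inequality with the second-moment calculation. The term $T^{-1/2}$ is the Frobenius norm of the mean of the noise Gram matrix. That mean is a multiple of the identity, a fact that underlies the fixed-$T$ consistency result of \citet{ck}, so it cancels when the objective is compared at two unit vectors. What remains has Frobenius norm $O_p(N^{-1/2})$ whatever $T$ is. There is then no supremum to bound.

This paper makes three contributions. First, it proves \eqref{old} from first principles, with a sharper bound and weaker assumptions. Both ingredients are known, and the point is that they suffice. Second, it gives a complete proof for sequential deflation, which \citet{gao} only outlines. \citet{liao} derive an error recursion for deflation without sparsity from the Davis--Kahan theorem, and \citet{kstz} show that deflation can turn a sparse leading eigenvector into a dense one. We compare subspaces and never use the eigenvectors of a deflated matrix. Third, it removes the assumption that $s_j$ is proportional to $T$, again without nets or Bernstein's inequality.

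Section~\ref{sec2} describes the model and the estimators. Section~\ref{sec3} states the results, and Section~\ref{sec4} concludes. All proofs are in the Appendix. The proof of the main theorem is Section~\ref{A1}.

\medskip\noindent{\bf Notation:} A prime denotes transposition. We write $\|\bu\|_2$ for the Euclidean norm and $\|\bu\|_0$ for the number of nonzero entries of a vector. For matrices, $\ip{\bH_1}{\bH_2}=\tr(\bH_1'\bH_2)$, $\|\bH\|_F^2=\ip{\bH}{\bH}$, and $\|\bH\|_2$ is the operator norm. The submatrix $\bH_J$ keeps the rows in $J$, and $\bH_{JJ}$ keeps the rows and columns in $J$. All projections are orthogonal. The constant $C$ may change from line to line and depends only on the number of factors and the constants in the assumptions.

\section{Model and Methodology}\label{sec2}

\subsection{Model Setup}

The observed $T\times N$ panel is
\begin{equation}\label{model}
\bX=\bF\bLambda'+\be.
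\end{equation}
Here $\bF$ is the $T\times r$ matrix of factors, $\bLambda=(\lambda_{ij})$ is the $N\times r$ matrix of loadings, and $\be$ has the noise $e_{i,t}$ in position $(t,i)$. The number $r$ is fixed. As in Section~2.1 of \citet{gao}, the model is identified by
\begin{equation}\label{ident}
\bF'\bF/T=\bI_r,\qquad \bLambda'\bLambda/N=\diag(\mu_1,\dots,\mu_r),\qquad \mu_1\ge\dots\ge\mu_r.
\end{equation}
Thus $\bV=\bF/\sqrt T$ has orthonormal columns $\bv_1,\dots,\bv_r$. We put $\mu_{r+1}=0$ and $\bP_k=\sum_{j\le k}\bv_j\bv_j'$.

\subsection{Sparse APCA Estimators}

Let $\bS=\bX\bX'/(NT)$. The leading factor is estimated by $\sqrt T\,\wh\bv_1$, where
\begin{equation}\label{opt1}
\wh\bv_1\in\arg\max\{\bu'\bS\bu:\ \|\bu\|_2=1,\ \|\bu\|_0\le s_1\}.
\end{equation}
For several factors, Algorithm~2 of \citet{gao} starts from $\bS_1=\bS$ and $\bB_1=\bI_T$. At step $k$ it chooses\footnote{The algorithm as printed has $\arg\min$, a misprint for the $\arg\max$ in the display that precedes it.}
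\begin{equation}\label{opt2}
\bu_k\in\arg\max\{\bu'\bS_k\bu:\ \bu'\bB_k\bu=1,\ \|\bu\|_0\le s_k\},
\end{equation}
returns $\wh\bv_k=\bu_k/\|\bu_k\|_2$, and sets
\[
\bq_k=\bB_k\bu_k,\qquad \bS_{k+1}=(\bI_T-\bq_k\bq_k')\bS_k(\bI_T-\bq_k\bq_k'),\qquad \bB_{k+1}=\bB_k(\bI_T-\bq_k\bq_k').
\]
Ties may be broken by any measurable rule.

Let $\wh\bP_k$ be the projection onto $\spn(\wh\bv_1,\dots,\wh\bv_k)$, with $\wh\bP_0=\mathbf 0$. Suppose that $\bB_k=\bI_T-\wh\bP_{k-1}$ and $\bS_k=\bB_k\bS\bB_k$, as is true for $k=1$. Then $\bq_k$ is the $k$-th Gram--Schmidt vector of $\wh\bv_1,\dots,\wh\bv_k$. Hence $\wh\bP_k=\wh\bP_{k-1}+\bq_k\bq_k'$, and both identities pass to $k+1$. The objective in \eqref{opt2} therefore equals $\ip{\bS}{\bP-\wh\bP_{k-1}}$, where $\bP$ projects onto $\spn(\wh\bv_1,\dots,\wh\bv_{k-1},\bu)$. After rescaling $\bu$, we obtain
\begin{equation}\label{greedy}
\ip{\bS}{\wh\bP_k-\bP}\ge0\quad\text{whenever $\|\bu\|_0\le s_k$ and this span has dimension $k$.}
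\end{equation}
This is the additional-variance property from which \citet{mackey} derived the method.

\section{Theoretical Properties}\label{sec3}

We work under the following conditions, whose constants do not depend on $N$ or $T$.

\begin{assumption}\label{as1}
$\|\bv_j\|_0\le s_j$ for $1\le j\le r$, where $s_j\in\{1,\dots,T\}$ is nonrandom.
\end{assumption}

\begin{assumption}\label{as2}
$\mu_1\le M$, and $\mu_k-\mu_{k+1}\ge g>0$ for $1\le k\le r$.
\end{assumption}

\begin{assumption}\label{as3}
The matrix $\be$ is independent of $(\bF,\bLambda)$ and has independent entries, with $Ee_{i,t}=0$, $Ee_{i,t}^2=\sigma_i^2$ and $Ee_{i,t}^4\le\kappa^4$.
\end{assumption}

These conditions follow from those of \citet{gao}. Assumption~\ref{as1} is Assumption~3 there, without the requirement that $s_j=\delta_jT$ for a constant $\delta_j\in(0,1)$. Assumption~\ref{as2} is Assumption~4 there, with distinctness expressed by a fixed gap, as in the original proof. Assumption~\ref{as3} is weaker than Assumptions~5--7 there, under which the noise is a rescaled i.i.d.\ sub-Gaussian array, taken to be centered in the original proof. We need no mixing or tail condition on the factors. Our proofs are conditional on $(\bF,\bLambda)$, so the $O_p$ rates remain valid if Assumption~\ref{as2} holds only with probability tending to one.

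Our first result concerns the leading factor.

\begin{theorem}\label{thm1}
Under Assumptions~\ref{as1}--\ref{as3}, for all $N$ and $T$, any solution of \eqref{opt1} satisfies
\[
E\sqrt{1-(\wh\bv_1'\bv_1)^2}\le\frac{\sqrt2\,(2\kappa\sqrt{rM}+\kappa^2)}{g\sqrt N}.
\]
\end{theorem}

\begin{remark}
By Markov's inequality the error is $O_p(N^{-1/2})$. Under the assumptions of \citet{gao}, the first term of \eqref{old} equals $\sqrt{\delta_1\log T/N}$. Theorem~\ref{thm1} therefore implies Theorem~1 of that paper, with no restriction on the relative growth of $N$ and $T$. It also removes the logarithm and the other two terms.
\end{remark}

For several factors we use the distance between subspaces chosen by \citet{gao}, namely the Frobenius distance between their projections:
\[
\rho_k=\|\wh\bP_k-\bP_k\|_F,\qquad 0\le k\le r.
\]
Thus $\rho_0=0$ and $\rho_1^2=2\{1-(\wh\bv_1'\bv_1)^2\}$. The number $\rho_r$ is the distance between the column spaces of $\wh\bV=(\wh\bv_1,\dots,\wh\bv_r)$ and $\bV$.

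\begin{theorem}\label{thm2}
Under Assumptions~\ref{as1}--\ref{as3}, $E\rho_k\le C/\sqrt N$ for $1\le k\le r$.
\end{theorem}

The bound \eqref{old} is also meaningful when $s_1=o(T)$, although the assumptions of \citet{gao} exclude that case. The next theorem covers it under the original tail condition on the noise. Write $\|Y\|_{\psi_2}=\inf\{c>0:E\exp(Y^2/c^2)\le2\}$.

\begin{theorem}\label{thm3}
Suppose that Assumptions~\ref{as1}--\ref{as3} hold and that $\|e_{i,t}\|_{\psi_2}\le K$ for all $i,t$. For $1\le k\le r$ and $s=\max_{j\le k}s_j$,
\[
E\rho_k\le C\sqrt{\frac{s\log(2T/s)}{NT}},
\]
where $C$ may also depend on $K$.
\end{theorem}

So the first term of \eqref{old} suffices at every sparsity level, for one factor or several.

One point of interpretation remains. \citet{gao} introduces the subspace distance for matrices with orthonormal columns, and Theorem~2 there writes it as $\|\wh\bV\wh\bV'-\bV\bV'\|_F$. Deflation does not produce orthogonal columns, so $\wh\bV\wh\bV'$ need not equal $\wh\bP_r$. We have proved the theorem for the subspace distance. If the formula is instead applied to the raw columns, the statement is false.

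\begin{proposition}\label{prop}
There is a model with $r=2$ that satisfies \eqref{ident} and Assumptions~1--7 of \citet{gao}, and in which $\|\wh\bV\wh\bV'-\bV\bV'\|_F\to_p1$ as $N=T^2\to\infty$, however ties in \eqref{opt2} are broken.
\end{proposition}

\begin{remark}
Sparse and consistent estimates of the individual factors are still available. Choose the sign of $\bq_k$ so that $\bq_k'\bv_k\ge0$. Then
\[
\|\bq_k-\bv_k\|_2\le\|\bq_k\bq_k'-\bv_k\bv_k'\|_F\le\rho_k+\rho_{k-1}.
\]
Keep the $s_k$ entries of $\bq_k$ that are largest in absolute value. The result is a nearest $s_k$-sparse vector to $\bq_k$, so it lies within $2(\rho_k+\rho_{k-1})$ of $\bv_k$.
\end{remark}

\section{Conclusion}\label{sec4}

With strong factors, the centered Gram matrix is small in the Frobenius norm, and this alone gives the convergence rate of sparse APCA. When sparsity is proportional to $T$, its only role in the proof is to make the true factor feasible. Like the two theorems they replace, our results concern exact solutions of \eqref{opt1} and \eqref{opt2}. We have not studied the truncated power iterations used to approximate these solutions, or the results of \citet{gao} on loadings and model selection.

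\appendix
\section{Mathematical Proofs}

We condition on $(\bF,\bLambda)$ in the proofs of the theorems. This leaves the law of $\be$ unchanged.

\subsection{The Leading Factor}\label{A1}

Put
\[
\bSigma=\sum_{j=1}^r\mu_j\bv_j\bv_j',\qquad \bG=\frac{\be\bLambda}{\sqrt N},\qquad \bW=\frac{\be\be'-E\be\be'}{\sqrt N}.
\]
By Assumption~\ref{as3}, $E\be\be'/(NT)=\tau\bI_T$ with $\tau=\sum_i\sigma_i^2/(NT)$. Expanding $\bX\bX'$ by \eqref{model} and \eqref{ident} gives
\begin{equation}\label{dec}
\bS=\bSigma+\tau\bI_T+\bR,\qquad \bR=\frac{\bV\bG'+\bG\bV'}{\sqrt{NT}}+\frac{\bW}{T\sqrt N}.
\end{equation}
The first lemma is a centered form of the calculation in \citet{bn20}.

\begin{lemma}\label{lm1}
$E\|\bR\|_F\le(2\kappa\sqrt{rM}+\kappa^2)/\sqrt N$.
\end{lemma}

\begin{proof}
Each entry of $\bG$ and $\bW$ is a sum over $i$ of independent centered terms, so
\[
EG_{tj}^2=\frac1N\sum_i\lambda_{ij}^2\sigma_i^2\le\kappa^2M,\qquad EW_{tl}^2=\frac1N\sum_i\Var(e_{i,t}e_{i,l})\le\kappa^4.
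\]
Summing over entries gives $E\|\bG\|_F\le\kappa\sqrt{rMT}$ and $E\|\bW\|_F\le\kappa^2T$. Since $\|\bV\bG'\|_F=\|\bG\|_F$, the claim follows from \eqref{dec}.
\end{proof}

The lower bound in the second lemma is the curvature inequality of \citet{vl12,vl13}.

\begin{lemma}\label{lm2}
Let $\bP$ be a projection of rank $k\le r$. Then $\frac12\|\bP-\bP_k\|_F^2=\sum_{j\le k}\|\bv_j-\bP\bv_j\|_2^2$, and
\[
\frac g2\|\bP-\bP_k\|_F^2\le\ip{\bSigma}{\bP_k-\bP}\le\frac M2\|\bP-\bP_k\|_F^2.
\]
\end{lemma}

\begin{proof}
Let $b_j=\bv_j'\bP\bv_j\in[0,1]$. Both sides of the identity equal $d=\sum_{j\le k}(1-b_j)$. Since $\sum_{j\le r}b_j\le\tr\bP=k$, we have $\sum_{j>k}b_j\le d$. Hence
\[
\ip{\bSigma}{\bP_k-\bP}=\sum_{j\le k}\mu_j(1-b_j)-\sum_{j>k}\mu_jb_j
\]
lies between $(\mu_k-\mu_{k+1})d$ and $\mu_1d$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm1}]
Let $\bD=\wh\bv_1\wh\bv_1'-\bv_1\bv_1'$. Since $\bv_1$ is feasible in \eqref{opt1} and $\tr\bD=0$, we have $0\le\ip{\bS}{\bD}=\ip{\bSigma}{\bD}+\ip{\bR}{\bD}$. By Lemma~\ref{lm2} and the Cauchy--Schwarz inequality,
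\[
\frac g2\rho_1^2\le-\ip{\bSigma}{\bD}\le\ip{\bR}{\bD}\le\|\bR\|_F\,\rho_1.
\]
Thus $\sqrt{1-(\wh\bv_1'\bv_1)^2}=\rho_1/\sqrt2\le\sqrt2\,\|\bR\|_F/g$. Now apply Lemma~\ref{lm1}.
\end{proof}

\subsection{Several Factors}

\begin{proof}[\bf Proof of Theorem~\ref{thm2}]
Let $\wt\bP$ be the projection onto $\spn(\wh\bv_1,\dots,\wh\bv_{k-1},\bv_k)$ if this space has dimension $k$, and let $\wt\bP=\wh\bP_k$ otherwise. In both cases $\wt\bP$ has rank $k$, and its range contains $\bv_k$ and the range of $\wh\bP_{k-1}$. The identity in Lemma~\ref{lm2} gives
\[
\|\wt\bP-\bP_k\|_F^2=2\sum_{j<k}\|\bv_j-\wt\bP\bv_j\|_2^2\le2\sum_{j<k}\|\bv_j-\wh\bP_{k-1}\bv_j\|_2^2=\rho_{k-1}^2.
\]
Let $\bD=\wh\bP_k-\wt\bP$. Then $\tr\bD=0$ and $\|\bD\|_F\le\rho_k+\rho_{k-1}$, and $\ip{\bS}{\bD}\ge0$ by \eqref{greedy}. Apply the lower bound of Lemma~\ref{lm2} to $\wh\bP_k$ and the upper bound to $\wt\bP$:
\begin{equation}\label{basic}
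\frac g2\rho_k^2-\frac M2\rho_{k-1}^2\le-\ip{\bSigma}{\bD}\le\ip{\bR}{\bD}\le\|\bR\|_F(\rho_k+\rho_{k-1}).
\end{equation}
With $a=\sqrt{M/g}\ge1$, the left side is $\frac g2(\rho_k-a\rho_{k-1})(\rho_k+a\rho_{k-1})$. Dividing by $\rho_k+a\rho_{k-1}$ gives
\begin{equation}\label{rec}
\rho_k\le a\rho_{k-1}+2\|\bR\|_F/g,
\end{equation}
which also holds if the divisor is zero. Since $\rho_0=0$, we get $\rho_k\le C\|\bR\|_F$. Now apply Lemma~\ref{lm1}.
\end{proof}

\begin{remark}
The proof also allows dependence among the entries of $\be$. Suppose that $EG_{tj}^2$ and $EW_{tl}^2$ are bounded and that $\bOmega=E\be\be'/(NT)$ satisfies $\|\bOmega\|_2\le C/T$. Then $\bOmega$ replaces $\tau\bI_T$ in \eqref{dec}. As $\bD$ has rank at most two, the extra term in \eqref{basic} is $\ip{\bOmega}{\bD}\le\sqrt2\,\|\bOmega\|_2\|\bD\|_F$. Hence $E\rho_k\le C(N^{-1/2}+T^{-1})$.
\end{remark}

\subsection{Arbitrary Sparsity}

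Here we use two basic facts on sub-Gaussian variables \citep[Propositions 2.5.2 and 2.6.1]{versh}. There is an absolute constant $C_0$ such that $EY^8\le C_0\|Y\|_{\psi_2}^8$, and such that $\|\sum_iY_i\|_{\psi_2}^2\le C_0\sum_i\|Y_i\|_{\psi_2}^2$ for independent centered $Y_i$. Controlling the largest entries of a covariance error by moments has a precedent in \citet{ln}. The use of Jensen's inequality below is a standard device; see, for example, \citet{blt}.

\begin{proof}[\bf Proof of Theorem~\ref{thm3}]
Let $m=\min(2ks,T)$. Some set $J$ of $m$ dates contains the supports of $\bv_j$ and $\wh\bv_j$ for all $j\le k$. In each of the first $k$ steps, $\bD$ vanishes outside $J\times J$, so \eqref{basic} and \eqref{rec} hold with $\|\bR_{JJ}\|_F$ in place of $\|\bR\|_F$. Since $\|\bV_J\|_2\le1$,
\begin{equation}\label{local}
\rho_k\le C\max_{|J|=m}\left(\frac{\|\bG_J\|_F}{\sqrt{NT}}+\frac{\|\bW_{JJ}\|_F}{T\sqrt N}\right).
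\end{equation}

Write $W_{tl}=N^{-1/2}\sum_iY_i$, where the $Y_i=e_{i,t}e_{i,l}-Ee_{i,t}e_{i,l}$ are independent and centered. Expanding the fourth power gives $EW_{tl}^4\le3\max_iEY_i^4\le C$. The Cauchy--Schwarz inequality over the $m^2$ entries of $\bW_{JJ}$ then gives
\[
E\max_{|J|=m}\|\bW_{JJ}\|_F^2\le m\,E\Big(\sum_{t,l=1}^TW_{tl}^4\Big)^{1/2}\le CmT.
\]

Next, $\|G_{tj}\|_{\psi_2}^2\le L:=C_0K^2M$. The variable $Z=\max_{|J|=m}\|\bG_J\|_F^2/(Lrm)$ is an average of $rm$ of the numbers $G_{tj}^2/L$. Using Jensen's inequality twice,
\[
\exp(EZ)\le E\exp(Z)\le\frac1{rm}\sum_{t=1}^T\sum_{j=1}^rE\exp(G_{tj}^2/L)\le\frac{2T}m.
\]
Hence $E\max_{|J|=m}\|\bG_J\|_F^2\le Lrm\log(2T/m)$.

Inserting both bounds in \eqref{local}, and using $\log(2T/m)\ge\log2$, we obtain $E\rho_k^2\le Cm\log(2T/m)/(NT)$. The theorem follows because $s\le m\le2rs$.
\end{proof}

\subsection{The Counterexample}

\begin{proof}[\bf Proof of Proposition~\ref{prop}]
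Let $T$ be a multiple of four, $N=T^2$ and $s_1=s_2=T/2$. Let the rows of $\bF$ cycle through $(1,1)$, $(1,-1)$, $(0,0)$, $(0,0)$, each multiplied by $\sqrt2$ and by an independent fair sign. Let the $i$-th row of $\bLambda$ be $(2,(-1)^i)$, and let the noise be i.i.d.\ standard normal and independent of the signs. Then \eqref{ident} holds with $(\mu_1,\mu_2)=(4,1)$. The rows of $\bF$ are independent, centered and bounded, so the mixing and sub-Gaussian conditions of \citet{gao} hold; the other assumptions are immediate. The vectors $\bv_1$ and $\bv_2$ have a common support $A$ of size $T/2$, on which all their entries have absolute value $\sqrt{2/T}$.

By Theorem~\ref{thm1}, $\wh\bv_1$ is within $O_p(1/T)$ of $\pm\bv_1$. With probability tending to one it is therefore nonzero throughout $A$, and so has support exactly $A$. Also, the square block of $\bS$ with rows in $A^c$ and columns in $A$ is almost surely invertible, because its determinant is a nonzero polynomial in $\bX$ and $\bX$ has a density. We work on these two events.

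We claim that $\wh\bv_2$ vanishes at some date in $A$. Otherwise its support is $A$, and $\bq_2$ is supported in $A$. Choose $c$ so that $\bq_2-c\wh\bv_1$ vanishes at a date in $A$. For $t\notin A$, let $\bd_t$ be the $t$-th coordinate vector. For every real $h$, the vector $\bu=\bq_2-c\wh\bv_1+h\bd_t$ is $s_2$-sparse, and $\bB_2\bu=\bq_2+h\bd_t$. By \eqref{opt2}, the function
\[
h\longmapsto\frac{(\bq_2+h\bd_t)'\bS(\bq_2+h\bd_t)}{1+h^2}
\]
is maximal at $h=0$. Differentiating gives $\bd_t'\bS\bq_2=0$ for all $t\notin A$. This contradicts the invertibility of the block and proves the claim.

Put $c_j=\bv_j'\wh\bv_2$. By Theorem~\ref{thm2},
\[
\|\wh\bv_2-c_1\bv_1-c_2\bv_2\|_2=\|(\wh\bP_2-\bP_2)\wh\bv_2\|_2\le\rho_2=O_p(1/T).
\]
Thus $c_1^2+c_2^2\to_p1$. At a date in $A$ where $\wh\bv_2$ vanishes, the same bound gives $\sqrt{2/T}\,\big||c_1|-|c_2|\big|\le\rho_2$. Hence $c_2^2\to_p1/2$, and
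\[
\|\wh\bv_2\wh\bv_2'-\bv_2\bv_2'\|_F^2=2(1-c_2^2)\to_p1.
\]
Since $\|\wh\bv_1\wh\bv_1'-\bv_1\bv_1'\|_F\to_p0$, the proposition follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai(2003)]{bai03}
Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

\bibitem[Bai and Ng(2002)]{bn02}
Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.

\bibitem[Bai and Ng(2020)]{bn20}
Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

\bibitem[Bellec et~al.(2018)]{blt}
Bellec, P.~C., Lecu\'e, G. and Tsybakov, A.~B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{The Annals of Statistics} 46, 3603--3642.

\bibitem[Chamberlain and Rothschild(1983)]{cr}
Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51, 1281--1304.

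\bibitem[Connor and Korajczyk(1986)]{ck}
Connor, G. and Korajczyk, R.~A. (1986). Performance measurement with the arbitrage pricing theory: a new framework for analysis. \emph{Journal of Financial Economics} 15, 373--394.

\bibitem[Gao(2024)]{gao}
Gao, Z. (2024). Sparse asymptotic PCA: identifying sparse latent factors across time horizon in high-dimensional time series. arXiv:2407.09738. Numbering refers to the version with this title.

\bibitem[Johnstone and Lu(2009)]{jl}
Johnstone, I.~M. and Lu, A.~Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. \emph{Journal of the American Statistical Association} 104, 682--693.

\bibitem[Kumar et~al.(2026)]{kstz}
Kumar, S., Sarkar, P., Tian, K. and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.

\bibitem[Lecu\'e and Neirac(2023)]{ln}
Lecu\'e, G. and Neirac, L. (2023). Learning with a linear loss function. Excess risk and estimation bounds for ERM, minmax MOM and their regularized versions. Applications to robustness in sparse PCA. arXiv:2310.17293.

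\bibitem[Liao et~al.(2024)]{liao}
Liao, F., Kim, J.~L., Barnum, C. and Kyrillidis, A. (2024). On the error-propagation of inexact Hotelling's deflation for principal component analysis. \emph{International Conference on Machine Learning}. arXiv:2310.04283.

\bibitem[Mackey(2008)]{mackey}
Mackey, L. (2008). Deflation methods for sparse PCA. \emph{Advances in Neural Information Processing Systems} 21.

\bibitem[Merlev\`ede et~al.(2011)]{mpr}
Merlev\`ede, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probability Theory and Related Fields} 151, 435--474.

\bibitem[Vershynin(2018)]{versh}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Vu and Lei(2012)]{vl12}
Vu, V.~Q. and Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. \emph{International Conference on Artificial Intelligence and Statistics}. arXiv:1202.0786.

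\bibitem[Vu and Lei(2013)]{vl13}
Vu, V.~Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{The Annals of Statistics} 41, 2905--2947.

\bibitem[Yuan and Zhang(2013)]{yz}
Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. \emph{Journal of Machine Learning Research} 14, 899--925.

\bibitem[Zou et~al.(2006)]{zht}
Zou, H., Hastie, T. and Tibshirani, R. (2006). Sparse principal component analysis. \emph{Journal of Computational and Graphical Statistics} 15, 265--286.

\end{thebibliography}

\end{document}
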